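\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bH}{\mathbb{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\begin{frontmatter}
\title{On the stability of conjugate and ordinary Riccati iterates without monotonicity or detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the feedback gains produced by the fixed-point iteration for a conjugate or an ordinary discrete-time algebraic Riccati equation are stabilizing. We assume that some Hermitian matrix gives a stabilizing gain, and that the equation has a subsolution at which the effective control weight is positive definite. The maximal solution then exists but need not be stabilizing. We prove that if the initial matrix exceeds the subsolution by a positive definite matrix, then every iterate of index $k\geq k_0$ is stabilizing, with an explicit $k_0=O(\nu n^2+\nu n^{3/2}\mu)$. Here $n$ is the order, $\nu$ is the number of steps needed to reach any reachable state, and $\mu$ compares the cost of a round trip to a state with the excess of the initial matrix. No monotonicity, detectability or spectral gap is needed. On the reachable subspace, the stability margin is at least of order $1/(n^2k)$ and the closed-loop cost is within $O(1/k)$ of the value given by the maximal solution. Under the same two assumptions, almost every Hermitian initial matrix gives eventually stabilizing iterates. Examples with $\nu=1$ show that a horizon of order $n\mu$ can be necessary, and that eventual stability can fail if the excess is only semidefinite.
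\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this paper is the Riccati equation
\begin{equation}\label{are}
X=\cR(X):=A^HX^\natural A-A^HX^\natural BR_X^{-1}B^HX^\natural A+H,\qquad R_X:=R+B^HX^\natural B,
\end{equation}
together with its fixed-point iteration (FPI)
\begin{equation}\label{fpi}
X_{k+1}=\cR(X_k),\qquad k\geq0.
\end{equation}
The data are $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$, $H\in\bH_n$ and a nonsingular $R\in\bH_m$, where $\bH_n$ is the space of Hermitian matrices of order $n$. Two cases are treated together. If $M^\natural:=\overline M$, then \eqref{are} is the conjugate discrete-time algebraic Riccati equation (CDARE), and we put $d:=2n$. If $M^\natural:=M$, it is the ordinary one (DARE), and we put $d:=n$.

Inequalities between Hermitian matrices refer to the Loewner order, and $\rho(\cdot)$ is the spectral radius. For $X$ in $\dom(\cR):=\{X\in\bH_n\mid\det R_X\neq0\}$, let
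\[
F_X:=R_X^{-1}B^HX^\natural A,\qquad T_X:=A-BF_X,\qquad \widehat T_X:=T_X^\natural T_X.
\]
Following \cite{fc}, we write $\cR_\leq$, $\bP$ and $\bT$ for the subsets of $\dom(\cR)$ on which $X\leq\cR(X)$, $R_X>0$ and $\rho(\widehat T_X)<1$, respectively. Elements of $\bT$ are called stabilizing.

Equation \eqref{are} belongs to the linear quadratic problem with dynamics and stage cost
\begin{equation}\label{sys}
x_{t+1}=(Ax_t+Bu_t)^\natural,\qquad \ell(x,u):=x^HHx+u^HRu.
\end{equation}
In the conjugate case this is an antilinear system \cite{wz}. When the iterates lie in $\bP$, the feedback $u=-F_{X_k}x$ is the receding horizon controller with horizon $k+1$ and terminal weight $X_0$. It stabilizes \eqref{sys} exactly when $X_k\in\bT$.

Fan and Chiang \cite{fc} studied the CDARE under the assumptions
\begin{equation}\label{ma}
\bT\neq\emptyset\qquad\text{and}\qquad\cR_\leq\cap\bP\neq\emptyset.
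\end{equation}
They start from a matrix $X_0$ that satisfies a Stein inequality built from a known stabilizing gain. They show that the iterates then decrease to the maximal element $X_M$ of $\cR_\leq\cap\bP$, and that every iterate is stabilizing. The last conclusion holds even in the \emph{critical case} $\rho(\widehat T_{X_M})=1$, in which the limit is not stabilizing. Later papers treat accelerated iterations \cite{cf} and other extremal solutions \cite{c}. The question pursued here is whether the FPI \emph{produces} stabilizing gains when it is not started from one, and after how many steps.

For the DARE there are two established approaches to this question. The first uses monotonicity properties of the iterates. It includes zero terminal state constraints \cite{kl,kp} and the results of Bitmead, Gevers, Petersen and Kaye \cite{bgpk}, who also gave counterexamples to several natural extensions. The second allows general terminal weights and takes a long horizon. The estimates of this kind \cite{gmtt,gr,kzg} apply to nonlinear systems too. They require a positive definite or detectable stage cost, and they deteriorate as that property is lost. Zanon and Gr\"une \cite{zg} allow indefinite quadratic costs under a strict pre-dissipativity condition, which excludes the critical case. In the critical case convergence of the iterates is classical \cite{cgs,sgg}, but it does not tell on which side of the unit circle the closed-loop eigenvalues lie.

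We show that \eqref{ma} is enough. If $X_0>X_\bP$ for some $X_\bP\in\cR_\leq\cap\bP$, then
\[
X_k\in\bT\qquad\text{for all}\quad k\geq\nu\max\{100d^2,\ 20d^{3/2}\mu\}.
\]
One may take $\nu\leq n$, and $\mu$ depending only on $(A,B)$ and on upper bounds for $\|H\|$, $\|R\|$ and $\|(X_0-X_\bP)^{-1}\|$. For a stabilizable system with $R>0$ and $X_0>0$, a single horizon therefore serves all $H\geq0$ in a bounded set, detectable or not. To our knowledge, both this uniformity and eventual stability in the critical case are new even for the DARE. The dimension takes the place of the detectability constant in the earlier estimates, and we show that it cannot be removed.

Section~\ref{sec2} reduces the problem to a normal form and proves three estimates for inputs of minimum energy. Section~\ref{sec3} contains the horizon bound, with a stability margin and a cost estimate, and the result for almost every initial matrix. Section~\ref{sec4} examines sharpness through examples, and Section~\ref{sec5} records what remains open.

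\section{Preliminaries}\label{sec2}

Assume \eqref{ma} throughout Sections~\ref{sec2} and \ref{sec3}, and fix $X_\bP\in\cR_\leq\cap\bP$. We use the following result, which is \cite[Theorem~3.1]{fc} for the CDARE and \cite[Theorem~13.1.1]{lr} for the DARE.

\begin{Lemma}\label{max}
The set $\cR_\leq\cap\bP$ has a greatest element $X_M$. It satisfies $X_M=\cR(X_M)$ and $\rho(\widehat T_{X_M})\leq1$.
\end{Lemma}

For $X\in\dom(\cR)$ and $x_+=(Ax+Bu)^\natural$, completing the square gives
\begin{equation}\label{square}
\ell(x,u)+x_+^HXx_+=x^H\cR(X)x+(u+F_Xx)^HR_X(u+F_Xx).
\end{equation}

Let $\cV$ be the set of states reachable from $0$. It is a complex subspace, and all its states are reachable in $n$ steps. It is invariant under every $\widehat T_X$, and the map induced on $\mathbb{C}^n/\cV$ does not depend on $X$. Since $\bT\neq\emptyset$, it follows that
\begin{equation}\label{quot}
X\in\bT\iff\rho(\widehat T_X|_\cV)<1\qquad(X\in\dom(\cR)).
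\end{equation}
We disregard the trivial case $\cV=\{0\}$. The compression of a Hermitian matrix $X$ to $\cV$ is written $X_\cV$.

\begin{Definition}\label{adm}
Let $\nu\geq1$ be an integer and $\mu>0$. A matrix $X_0\in\bH_n$ is \emph{$(\nu,\mu)$-admissible} if, for every $x\in\cV$, some finite trajectory of \eqref{sys} starts at $0$, has $x_\nu=x$, ends at $0$, and satisfies
\[
\sum_t\ell(x_t,u_t)\leq\mu\,x^H(X_0-X_\bP)x.
\]
\end{Definition}

Every $X_0>X_\bP$ is admissible. Indeed, choose $\nu\leq n$ such that all of $\cV$ is reachable in $\nu$ steps. Free motion preserves $\cV$, so every $x\in\cV$ can also be returned to $0$ in $\nu$ steps. Choose these round trips real-linearly in $x$. Then $\sum_t(|x_t|^2+|u_t|^2)\leq\Gamma|x|^2$ for a constant $\Gamma=\Gamma(A,B,\nu)$, and we may take
\begin{equation}\label{mu}
\mu=\Gamma\max\{\|H\|,\|R\|\}\,\|(X_0-X_\bP)^{-1}\|.
\end{equation}

The conjugate case reduces to the ordinary one by the usual doubling. Put
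\[
\widetilde A=\begin{bmatrix}0&\overline A\\A&0\end{bmatrix},\qquad
\widetilde B=\begin{bmatrix}0&\overline B\\B&0\end{bmatrix},\qquad
\widetilde M=M\oplus\overline M\quad\text{for Hermitian }M.
\]
The ordinary Riccati operator of $(\widetilde A,\widetilde B,\widetilde H,\widetilde R)$ maps $\widetilde X$ to $\widetilde{\cR(X)}$. At $\widetilde X$ its control weight is $\widetilde{R_X}$, its gain is $F_X\oplus\overline{F_X}$, and the square of its closed-loop matrix is $\widehat T_X\oplus\overline{\widehat T_X}$.

The states along trajectories of the doubled system are $(x',\overline{x'})+\mathrm{i}(x'',\overline{x''})$, and likewise the inputs, where the primes indicate two trajectories of \eqref{sys}. On such a vector the form $\widetilde M$ has the value $2x'^HMx'+2x''^HMx''$. Hence the reachable subspace is $\cV\oplus\overline\cV$, and admissibility is inherited with the same $\nu$ and $\mu$. The matrix $\widetilde{X_M}$ is a solution with positive definite control weight and closed-loop spectral radius at most one, which is all that we use about $X_M$. \emph{In the lemmas and proofs below we therefore work with a DARE of order $d$.}

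Put $T:=T_{X_M}|_\cV$, and regard $E:=BR_{X_M}^{-1/2}$ as a map into $\cV$. Thus $T$ has order at most $d$, and $\rho(T)\leq1$. We use $v_t:=R_{X_M}^{1/2}(u_t+F_{X_M}x_t)$ as the new input. By \eqref{square}, trajectories in $\cV$ satisfy
\begin{equation}\label{normal}
x_{t+1}=Tx_t+Ev_t,\qquad
\sum_{t<N}\ell(x_t,u_t)=x_0^HX_Mx_0-x_N^HX_Mx_N+\sum_{t<N}|v_t|^2.
\end{equation}
For a sequence $v=(v_0,\dots,v_{N-1})$ we write $\|v\|^2=\sum_t|v_t|^2$, and $v_{<j}$, $v_{\geq j}$ for its parts with the indicated indices. Let
\[
\cC_N:=[\,T^{N-1}E,\ \dots,\ TE,\ E\,],\qquad W_N:=\cC_N\cC_N^H,\qquad\cF_N:=(\Ker\cC_N)^\perp,
\]
with $W_0:=0$, and let $\Pi_N$ be the orthogonal projection onto $\cF_N$. The elements of $\cF_N$ are the sequences $g_t=E^H(T^H)^{N-1-t}q$ with $q\in\cV$. The same formula extends them to negative $t$, and any $s$ consecutive terms of the extended sequence form an element of $\cF_s$.

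If $W_N>0$, the least value of $\|v\|^2$ needed to steer $0$ to $x$ in $N$ steps is $x^HW_N^{-1}x$. The input of least norm that steers $x$ to $0$ in $N$ steps is
\begin{equation}\label{dead}
f^N(x):=-\cC_N^HW_N^{-1}T^Nx\in\cF_N.
\end{equation}
Its first entry is the minimum energy feedback of Kleinman \cite{kl}. We shall treat the gains of the FPI as perturbations of it.

The first estimate is an inequality of Tur\'an type. The product construction in its proof goes back to Hal\'asz \cite{ha}; see \cite{ko} for related $L^2$ inequalities.

\begin{Lemma}\label{turan}
Let $j\geq1$ and $s\geq20jd^2$.
\begin{enumerate}
\item[(i)] Every $g\in\cF_{j+s}$ satisfies $\|g_{<j}\|^2\leq(5jd^2/s)\|g_{\geq j}\|^2$.
\item[(ii)] If $W_s>0$ and $x=\cC_jv$, then $\|f^s(x)\|^2\leq(5jd^2/s)\|v\|^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $M=\lfloor s/d\rfloor$. By a theorem of Lachance, Saff and Varga \cite{lsv}, there is a monic polynomial $P$ of degree $M$ with $P(1)=0$ and
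\[
\max_{|z|=1}|P(z)|=\Big(\sec\frac{\pi}{2(M+1)}\Big)^{M+1}.
\]
This is at most $4^{1/(M+1)}$, because $x^{-2}\log\sec x$ increases on $(0,\pi/4]$. For $|\zeta|\leq1$ let $P_\zeta(z):=\zeta^MP(z/\zeta)$, with $P_0(z):=z^M$. This polynomial is monic and vanishes at $\zeta$. By the maximum principle in $\zeta$, it obeys the same bound on $|z|=1$.

Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $T^H$, padded with zeros if necessary, and write
\[
Q(z):=z^{s-dM}\prod_{i=1}^dP_{\zeta_i}(z)=z^s+\sum_{i=1}^sc_iz^{s-i}.
\]
Parseval's identity and $d^2/s\leq1/4$ give $1+\sum|c_i|^2\leq16^{d^2/s}\leq1+4d^2/s$. Since $Q(T^H)=0$, we have $g_t=-\sum_ic_ig_{t+i}$ for $t<j$. Hence $\|g_{<j}\|^2\leq(4jd^2/s)\|g\|^2$, and (i) follows because $4jd^2/s\leq1/5$.

(ii) Let $f=f^s(x)$ and let $g\in\cF_{j+s}$ be its extension to the left. The concatenation $(v,f)$ lies in $\Ker\cC_{j+s}$ and so is orthogonal to $g$. Thus $\|f\|^2\leq\|v\|\,\|g_{<j}\|$, and (i) applies.
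\end{proof}

The second estimate limits how far a change near the end of the horizon can be felt at earlier times.

\begin{Lemma}\label{sum}
Let $j\geq1$ and $W_N>0$. If $z\in\Ker\cC_{N+j}$ and $z_{<N}\in\cF_N$, then
\[
\sum_{t<N}(N-t)|z_t|^2\leq jd\,\|z\|^2.
\]
\end{Lemma}

\begin{proof}
Write $z_{<N}=\cC_N^Hq$. Given $x\in\cV$, let $c$ be the sequence $\cC_N^HW_N^{-1}x$ followed by $j$ zeros. Then $z^Hc=q^Hx$ and $\cC_{N+j}c=T^jx$. As $z$ is orthogonal to $\Pi_{N+j}c$,
\[
|q^Hx|^2\leq\|z\|^2\big(\|c\|^2-\|\Pi_{N+j}c\|^2\big)=\|z\|^2x^H\Omega x,
\qquad\Omega:=W_N^{-1}-(T^j)^HW_{N+j}^{-1}T^j.
\]
Hence $qq^H\leq\|z\|^2\Omega$. For $0\leq s<N$ we have $T^j(W_N-W_s)(T^j)^H=W_{N+j}-W_{s+j}$. Using also $W_N^{-1}\geq W_{N+j}^{-1}$, we obtain
\begin{align*}
\sum_{t<N-s}|z_t|^2&=q^H(W_N-W_s)q\leq\|z\|^2\tr\big(\Omega(W_N-W_s)\big)\\
&=\|z\|^2\big(\tr(W_{N+j}^{-1}W_{s+j})-\tr(W_N^{-1}W_s)\big)
\leq\|z\|^2\tr\big(W_{N+j}^{-1}(W_{s+j}-W_s)\big).
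\end{align*}
Sum over the multiples $s$ of $j$ in $[0,N)$. The traces telescope to a number at most $d$. On the left, $|z_t|^2$ occurs $\lceil(N-t)/j\rceil$ times.
\end{proof}

The third estimate concerns a state that some input reproduces up to a factor $\lambda$ of modulus nearly one or larger. The distance of that input from the minimum energy feedback controls the \emph{last} entries of \eqref{dead}, with a constant independent of $N$.

\begin{Lemma}\label{gain}
Let $W_\nu>0$ and $N\geq100\nu d^2$. Suppose that
\[
Tx+Ev_*=\lambda x,\qquad|\lambda|^2\geq1-\frac1{200d^2N}.
\]
Put $f:=f^N(x)$ and $r:=f_0-v_*$. Then $\|f_{\geq N-\nu}\|\leq4\sqrt\nu\,|r|$. Moreover, $r=0$ implies $x=0$.
\end{Lemma}

\begin{proof}
Let $\delta:=\max\{0,1-|\lambda|^2\}$, and extend $f$ to negative indices.

\emph{Step 1: two ways to reach $0$.} For $1\leq j\leq\nu$, both inputs
\[
a=(v_*,\lambda v_*,\dots,\lambda^{j-1}v_*,\ \lambda^jf_0,\dots,\lambda^jf_{N-1}),\qquad b=(f_0,\dots,f_{N-1},0,\dots,0)
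\]
steer $x$ to $0$ in $N+j$ steps. Hence $w^{(j)}:=b-a$ lies in $\Ker\cC_{N+j}$. Define $h^{(j)}\in\cF_N$ by $h^{(j)}_t=f_t-\lambda^jf_{t-j}$, and omit the superscripts in this step. We have $h_t=w_t$ for $j\leq t<N$. Lemma~\ref{turan}(i) with $s=N-j\geq99jd^2$ therefore gives
\begin{equation}\label{head}
\|h_{<j}\|\leq\tfrac14\|w\|.
\end{equation}

The sequence $g=(\lambda^jf_{t-j})_{0\leq t<N+j}$ belongs to $\cF_{N+j}$, so $w^Hg=0$. Also $a_t-g_t$ equals $h_t-w_t$ for $t<j$ and vanishes otherwise. It follows that
\[
2\operatorname{Re}w^Ha\geq-2\|w_{<j}\|^2-\tfrac12\|w_{<j}\|\,\|w\|\geq-\tfrac94\|w_{<j}\|^2-\tfrac14\|w\|^2.
\]
Now expand $\|f\|^2=\|a+w\|^2$. Using $\|a\|^2\geq|v_*|^2+|\lambda|^{2j}\|f\|^2$ and $1-|\lambda|^{2j}\leq j\delta$, we find
\begin{equation}\label{energy}
|v_*|^2+\|w^{(j)}\|^2\leq3\|w^{(j)}_{<j}\|^2+\tfrac43j\delta\|f\|^2.
\end{equation}

\emph{Step 2: a weighted bound for the increments.} From now on let $w=w^{(1)}$, $h=h^{(1)}$ and $\sigma^2:=|v_*|^2+\|w\|^2$. Note that $w_0=r$. Let $e=(h_0-r,0,\dots,0)$ have length $N+1$, and put $y:=\Pi_{N+1}e$. By \eqref{head}, $\|e\|\leq\frac54\sigma$. By Lemma~\ref{turan}(i),
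\[
\|y\|^2=y^He\leq|y_0|\,\|e\|\leq d\sqrt{5/N}\,\|y\|\,\|e\|,
\]
so $\sqrt N\,\|y\|\leq\frac{5\sqrt5}4d\sigma$.

The sequence $z:=w+e-y=(I-\Pi_{N+1})(w+e)$ lies in $\Ker\cC_{N+1}$, and $z_{<N}=h-y_{<N}\in\cF_N$. Furthermore $\|z\|^2\leq\|w\|^2+|h_0|^2\leq\frac{17}{16}\sigma^2$. Lemma~\ref{sum} and the triangle inequality yield
\begin{equation}\label{incr}
\Big(\sum_{t<N}(N-t)|h_t|^2\Big)^{1/2}\leq\frac{\sqrt{17d}}4\,\sigma+\frac{5\sqrt5}4\,d\sigma\leq4d\sigma.
\end{equation}

\emph{Step 3: the bound $\sigma\leq2|r|$.} By the definition of $h$,
\begin{equation}\label{rec}
f_t-\lambda^tv_*=\lambda^tr+\sum_{s=1}^t\lambda^{t-s}h_s,\qquad0\leq t<N.
\end{equation}
If $|\lambda|\leq1$, then \eqref{rec}, \eqref{incr} and the inequalities of Minkowski and Cauchy--Schwarz give
\[
\|f\|\leq\sqrt N\,(|v_*|+|r|)+\sum_{s=1}^{N-1}\sqrt{N-s}\,|h_s|\leq6d\sqrt N\,\sigma.
\]
If $|\lambda|>1$, then $\delta=0$. In both cases
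\begin{equation}\label{absorb}
\tfrac43\delta\|f\|^2\leq\tfrac14\sigma^2.
\end{equation}
Thus \eqref{energy} with $j=1$ implies $\sigma\leq2|r|$.

If $r=0$, then $v_*=0$ and $w=0$, so $f=0$ by \eqref{rec}. This gives $\lambda^Nx=T^Nx=0$, and hence $x=0$.

\emph{Step 4: the last $\nu$ entries.} By \eqref{incr},
\[
\sum_{s=1}^{\nu-1}|h_s|\leq4d\sigma\sqrt{\nu/(N-\nu)}\leq\sigma/2\leq|r|.
\]
With $\kappa:=\max\{1,|\lambda|^\nu\}$, formula \eqref{rec} then shows that $|w^{(\nu)}_t|\leq2\kappa|r|$ for $t<\nu$. The last $\nu$ entries of $w^{(\nu)}$ are $-\lambda^\nu f_{\geq N-\nu}$. By \eqref{energy} with $j=\nu$ and \eqref{absorb},
\[
|\lambda|^{2\nu}\|f_{\geq N-\nu}\|^2\leq12\nu\kappa^2|r|^2+\tfrac14\nu\sigma^2\leq13\nu\kappa^2|r|^2.
\]
Since $|\lambda|^{2\nu}/\kappa^2\geq1-\nu\delta\geq13/16$, the lemma follows.
\end{proof}

\section{The stabilizing iterates of the FPI}\label{sec3}

We can now state the main result.

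\begin{Theorem}\label{main}
Suppose that the CDARE or DARE \eqref{are} satisfies \eqref{ma}, and let $X_\bP\in\cR_\leq\cap\bP$. Let $X_0$ be $(\nu,\mu)$-admissible; for instance, let $X_0>X_\bP$ with $\nu$ and $\mu$ as in \eqref{mu}. Put
\[
k_0:=\nu\max\{100d^2,\ 20d^{3/2}\mu\}.
\]
\begin{enumerate}
\item[(i)] The FPI \eqref{fpi} is well defined, and $X_k\in\bP$ for every $k\geq0$.
\item[(ii)] For every $k\geq k_0$ we have $X_k\in\bT$, and
\begin{equation}\label{margin}
\rho(\widehat T_{X_k}|_\cV)<1-\frac1{200d^2(k+1)}.
\end{equation}
\item[(iii)] Let $J_k(x):=\sum_{t\geq0}\ell(x_t,u_t)$ be the cost of the feedback $u_t=-F_{X_k}x_t$ from $x_0=x$. For every $k\geq2k_0$ and $x\in\cV$,
\[
0\leq J_k(x)-x^HX_Mx\leq\frac{3\mu k_0}k\,x^H(X_0-X_\bP)x.
\]
\end{enumerate}
\end{Theorem}

The proof is a small-gain argument, with Lemma~\ref{gain} as one half of the loop and the next lemma as the other. For $W_\nu>0$ and $N\geq\nu$, set
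\[
D:=(X_0-X_M)_\cV,\qquad Z_N:=W_\nu^{1/2}(W_N^{-1}+D)W_\nu^{1/2}.
\]
In the coordinates \eqref{normal}, the feedback $u=-F_{X_k}x$ reads $v=K_kx$, where $K_k:=R_{X_M}^{1/2}(F_{X_M}-F_{X_k})$. Thus $T_{X_k}=T+EK_k$ on $\cV$.

\begin{Lemma}\label{loop}
Let $X_0\in\bH_n$ be any matrix whose iterates $X_0,\dots,X_k$ lie in $\dom(\cR)$. Assume that $W_\nu>0$, that $N:=k+1\geq100\nu d^2$, and that $Z_N$ is invertible with $\|Z_N^{-1}\|\leq\mu$. Put $\theta:=20d^{3/2}\nu\mu/N$. Then, for $x\in\cV$ and $f=f^N(x)$,
\begin{equation}\label{small}
|f_0-K_kx|\leq\frac\theta{4\sqrt\nu}\,\|f_{\geq N-\nu}\|.
\end{equation}
If $\theta<1$, then \eqref{margin} holds and $X_k\in\bT$.
\end{Lemma}

\begin{proof}
Consider $\sum_{t<N}\ell(x_t,u_t)+x_N^HX_0x_N$ as a function of the input, with $x_0=x$. By \eqref{square} it equals
\[
x^HX_Nx+\sum_{t<N}(u_t+F_{X_{k-t}}x_t)^HR_{X_{k-t}}(u_t+F_{X_{k-t}}x_t).
\]
So the input $u_t=-F_{X_{k-t}}x_t$ is a stationary point. Let $v$ be this input in the new coordinates, so that $v_0=K_kx$. By \eqref{normal} the same function equals $x^HX_Mx+\|v\|^2+x_N^HDx_N$, where $x_N=T^Nx+\cC_Nv$. Stationarity therefore means $v=-\cC_N^HDx_N$.

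Write $f=\cC_N^Hp$. Then $x_N=\cC_N(v-f)=-W_N(Dx_N+p)$, which is equivalent to
\[
Z_NW_\nu^{-1/2}x_N=-W_\nu^{1/2}p.
\]
Let $y$ consist of $N':=N-\nu$ zeros followed by $\cC_\nu^HW_\nu^{-1}x_N$. Since $\cC_Ny=x_N$ and $v-f\in\cF_N$, we have $v-f=\Pi_Ny$. Moreover,
\[
\|y\|=|W_\nu^{-1/2}x_N|\leq\mu|W_\nu^{1/2}p|=\mu\|f_{\geq N-\nu}\|.
\]

Put $z:=y-\Pi_Ny$. Then $z\in\Ker\cC_N$, $z_{<N'}\in\cF_{N'}$, $\|z\|\leq\|y\|$ and $z_0=f_0-K_kx$. The integer $s:=\lfloor N'/2\rfloor$ satisfies $s\geq20d^2$ and $s(N'-s)\geq N^2/5$. Lemmas~\ref{turan}(i) and \ref{sum} give
\begin{equation}\label{corner}
|z_0|^2\leq\frac{5d^2}s\sum_{t=1}^s|z_t|^2\leq\frac{5d^2}s\cdot\frac{\nu d}{N'-s}\,\|y\|^2\leq\frac{25\nu d^3}{N^2}\,\|y\|^2.
\end{equation}
This proves \eqref{small}.

Now let $\theta<1$, and suppose that $T_{X_k}x=\lambda x$ with $x\in\cV$ and $|\lambda|^2\geq1-1/(200d^2N)$. Apply Lemma~\ref{gain} with $v_*=K_kx$. Together with \eqref{small} it gives $|r|\leq\theta|r|$. Hence $r=0$, and so $x=0$. This proves \eqref{margin}, and $X_k\in\bT$ follows from \eqref{quot}.
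\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Admissibility implies that all of $\cV$ is reachable in $\nu$ steps, so $W_\nu>0$. By \eqref{normal}, a round trip with $x_\nu=x$ costs $\|v\|^2\geq x^HW_\nu^{-1}x$. Therefore
\begin{equation}\label{admW}
0<W_\nu^{-1}\leq\mu(X_0-X_\bP)_\cV.
\end{equation}

(i) Suppose that $(X_k-X_\bP)_\cV\geq0$, as is the case for $k=0$. The range of $B$ lies in $\cV$, so $R_{X_k}\geq R_{X_\bP}>0$. Minimizing \eqref{square} over $u$ for $x\in\cV$ gives $(X_{k+1})_\cV\geq\cR(X_\bP)_\cV\geq(X_\bP)_\cV$. The assertion follows by induction.

(ii) By \eqref{square} with $X=X_\bP$, every trajectory from $0$ satisfies $\sum_{t<N}\ell(x_t,u_t)\geq-x_N^HX_\bP x_N$. Comparison with \eqref{normal} shows that $W_N^{-1}\geq(X_M-X_\bP)_\cV$ for $N\geq\nu$. With \eqref{admW} this gives
\[
W_N^{-1}+D\geq(X_0-X_\bP)_\cV\geq\mu^{-1}W_\nu^{-1},
\]
and so $\|Z_N^{-1}\|\leq\mu$. For $N=k+1>k_0$ we have $\theta<1$, and Lemma~\ref{loop} applies.

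(iii) Let $N=k+1$, so that $\theta\leq k_0/N\leq1/2$. Put $V(\xi):=\|f^N(\xi)\|^2$ and $\gamma^2:=x^HW_\nu^{-1}x$. Consider the trajectory that starts at $x_0=0$, reaches $x_\nu=x$ with energy $\sum_{t<\nu}|v_t|^2=\gamma^2$, and uses $v_t=K_kx_t$ for $t\geq\nu$. It decays exponentially by (ii). Thus \eqref{normal} gives
\[
J_k(x)-x^HX_Mx=\sum_{t\geq\nu}|v_t|^2\geq0.
\]

Put $r_t:=f^N(x_t)_0-v_t$. For $t\leq\nu$, Lemma~\ref{turan}(ii) gives
\[
V(x_t)\leq\frac{5\nu d^2}N\gamma^2\leq\frac{\gamma^2}{20}.
\]
By Lemma~\ref{turan}(i), $\sum_{t<\nu}|f^N(x_t)_0|^2\leq\gamma^2/100$. Hence $\sum_{t<\nu}|r_t|^2\leq\frac32\gamma^2$.

For $|\lambda|=1$, the transforms $\hat x=\sum_tx_t\lambda^{-t}$ and $\hat v=\sum_tv_t\lambda^{-t}$ satisfy $T\hat x+E\hat v=\lambda\hat x$. Since $f^N$ is linear, \eqref{small}, Lemma~\ref{gain} and Parseval's identity yield
\[
\sum_{t\geq\nu}|r_t|^2\leq\frac{\theta^2}{16\nu}\sum_{t\geq0}\|f^N(x_t)_{\geq N-\nu}\|^2\leq\theta^2\sum_{t\geq0}|r_t|^2.
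\]
Consequently $\sum_{t\geq\nu}|r_t|^2\leq2\theta^2\gamma^2$.

Finally, let $c:=(r_t,f^{N-1}(Er_t))$. This sequence lies in $\Ker\cC_N$, and $\|c\|^2\leq2|r_t|^2$ by Lemma~\ref{turan}(ii). The input $f^N(x_t)-c$ begins with $v_t$ and steers $x_t$ to $0$. As $c$ is orthogonal to $f^N(x_t)$,
\[
|v_t|^2+V(x_{t+1})\leq\|f^N(x_t)-c\|^2\leq V(x_t)+2|r_t|^2.
\]
Summation over $t\geq\nu$ gives
\[
\sum_{t\geq\nu}|v_t|^2\leq\Big(\frac{5\nu d^2}N+4\theta^2\Big)\gamma^2\leq\frac{3k_0}k\,\gamma^2.
\]
An application of \eqref{admW} completes the proof.
\end{proof}

For the standard regulator problem the theorem takes the following form.

\begin{Corollary}\label{lq}
Let \eqref{sys} be stabilizable by a feedback $u=-Fx$. Let $R>0$, $X_0>0$ and $\eta>0$. There is an index $k_0$, depending only on $A,B,R,X_0$ and $\eta$, such that $X_k\in\bT$ for all $k\geq k_0$ and all $H$ with $0\leq H\leq\eta I$.
\end{Corollary}

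\begin{proof}
The set $\bT$ does not depend on $H$. For $H=I$, the FPI started at $0$ converges to a stabilizing solution by the classical theory of the DARE \cite{lr}. In the conjugate case we apply this fact to the doubled system, whose iterates keep the form $X\oplus\overline X$. Hence $\bT\neq\emptyset$. For every $H\geq0$ we may take $X_\bP=0$, and the number \eqref{mu} is bounded for $H\leq\eta I$.
\end{proof}

Lemma~\ref{loop} does not require $Z_N$ to be definite. This gives a statement with no order condition on $X_0$.

\begin{Theorem}\label{generic}
Suppose that the CDARE or DARE \eqref{are} satisfies \eqref{ma}. For Lebesgue almost every $X_0\in\bH_n$, the FPI is well defined, and for all sufficiently large $k$ the iterate $X_k$ is stabilizing and satisfies \eqref{margin}.
\end{Theorem}

\begin{proof}
Each $\det R_{X_k}$ is a rational function of the real coordinates of $X_0$, and it is nonzero at $X_0=X_M$. So the FPI is well defined outside a countable union of proper algebraic subsets.

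Take $\nu=n$. The matrices $W_N^{-1}$, $N\geq\nu$, decrease to a limit $L\geq0$. The function $\det(L+D)$ is a polynomial in the real coordinates of $X_0$, and it is nonzero at $X_0=X_M+I$. Off its zero set, $Z_N$ converges to an invertible matrix, so $\|Z_N^{-1}\|$ is bounded for large $N$. Lemma~\ref{loop} then applies to all large $k$.
\end{proof}

\section{Examples}\label{sec4}

All data and initial matrices in this section are real, so the CDARE and the DARE have the same iterates and the same matrices $\widehat T_{X_k}$. We take $B=I$, $H=0$ and $R=G^{-1}>0$. Then
\[
T_X=(I+GX)^{-1}A,\qquad\cR(X)=A^TX(I+GX)^{-1}A
\]
for real $X$. Assumption \eqref{ma} holds with $X_\bP=0$, because large multiples of $I$ lie in $\bT$.

\begin{example}\label{ex1}
Let $n=1$ and $A=G=X_0=1$. Then $X_M=0$, $X_k=1/(k+1)$ and
\[
T_{X_k}=1-\frac1{k+2},\qquad J_k(1)=\frac1{2k+3}.
\]
So the order $1/k$ cannot be improved in either (ii) or (iii) of Theorem~\ref{main}.
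\end{example}

\begin{example}\label{ex2}
\emph{For all integers $n\geq4$ and $\tau\geq1$, and $\mu=64n\tau$, there is a problem of order $n$ with a $(1,\mu)$-admissible $X_0>0$ such that $X_k\notin\bT$ for $k=n\mu/64$.}

Let $A$ be the cyclic shift $(Ax)_i=x_{i+1}$, with $x_{n+1}=x_1$, and let $G=\operatorname{diag}(n-1,1,\dots,1)$. Put $k=n^2\tau$ and $\omega=2n(n-1)\tau$. For $X_0>0$ we have $X_{j+1}^{-1}=A^T(X_j^{-1}+G)A$. Every $n$ steps add $(\tr G)I$ to the inverse, and so $X_k^{-1}=X_0^{-1}+\omega I$.

Let $y=(-1,1,\dots,1)^T$, and define $b\in\mathbb{R}^n$ by
\[
b_1=2\omega+12n\tau+n-1,\qquad b_i=12n\tau+i-2\quad(2\leq i\leq n).
\]
Then $x:=b+\omega y$ satisfies $Ax-x=Gy$. For $n\geq4$,
\[
y^Tb=4n\tau(2n-5)+\tfrac12(n-1)(n-4)\geq4n\tau(n-1).
\]
Also $0<b_1\leq9n\tau(n-1)$ and $0<b_i\leq13n\tau$ for $i\geq2$, so that $b^TG^{-1}b\leq250n^2\tau^2(n-1)$. Define $X_0$ by
\[
X_0^{-1}:=\frac{bb^T}{y^Tb}+G-\frac{Gyy^TG}{y^TGy}.
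\]
This matrix is positive definite and maps $y$ to $b$. Since $bb^T\leq(b^TG^{-1}b)G$, it is at most $63n\tau G$. Thus $R\leq63n\tau X_0$.

Any state $\xi$ is reached in one step at the cost $\xi^HR\xi$. Free motion is isometric and $R\leq I$, so $\xi$ can be returned to $0$ in $j$ equal stages at a cost at most $|\xi|^2/j$. Taking $j$ large shows that $X_0$ is $(1,64n\tau)$-admissible.

On the other hand, $X_k^{-1}y=x$, and hence $(I+GX_k)x=x+Gy=Ax$. Therefore $T_{X_k}x=x$ and $X_k\notin\bT$.
\end{example}

\begin{example}\label{ex3}
\emph{Let $(a_k)_{k\geq0}$ be any bounded real linear recurrence sequence with positive Ces\`aro mean. There is a problem with an initial matrix $X_0\geq0$ of rank one such that, for every $k\geq0$,}
\[
X_k\in\bT\iff a_k>0.
\]

Normalize the mean to be $1$, and take a minimal realization $a_k-1=c^TS^kb$. Then $S$ is power bounded, its unimodular eigenvalues are simple, and $1$ is not among them. After a real similarity, $S$ is the direct sum of an orthogonal matrix and a matrix of spectral radius less than one. For small $\varepsilon,\gamma_0>0$, let
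\[
A=1\oplus S,\qquad G=\begin{bmatrix}1&\varepsilon b^T\\\varepsilon b&I\end{bmatrix},\qquad
q_k=(A^T)^k\begin{bmatrix}\varepsilon\\c\end{bmatrix},\qquad X_0=\gamma_0q_0q_0^T.
\]
By induction,
\[
X_k=\gamma_kq_kq_k^T,\qquad\gamma_{k+1}=\frac{\gamma_k}{1+\gamma_kq_k^TGq_k}\in(0,\gamma_0],\qquad
T_{X_k}=A-\gamma_{k+1}Gq_kq_k^TA.
\]

Let $\zeta$ be a unimodular eigenvalue of $S$ with unit eigenvector $\xi$. Then $\xi^HS=\zeta\xi^H$, and $c^T\xi\neq0$ by minimality. The vectors $q_k$ are bounded. So, uniformly in $k$, the eigenvalue of $T_{X_k}$ near $\zeta$ is
\[
\zeta(1-\gamma_{k+1}\beta_k)+O(\gamma_{k+1}^2),\qquad
\beta_k=|c^T\xi|^2+\varepsilon^2\zeta^k(\xi^Hb)(c^T\xi).
\]
Fix $\varepsilon$ so small that $G>0$ and $\inf_k\operatorname{Re}\beta_k>0$ for each such $\zeta$. Then take $\gamma_0$ small. For every $k$, all eigenvalues of $T_{X_k}$ now lie in the open unit disk, except possibly one real eigenvalue near $1$.

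That eigenvalue is less than $1$ exactly when $\det(I-T_{X_k})>0$. The formula for the determinant of a rank-one update gives
\[
\det(I-T_{X_k})=\gamma_{k+1}\,\varepsilon^2\det(I-S)\,a_k.
\]
Since $\det(I-S)>0$, the claim follows.

For $a_k=1+2(-1)^k$ we get a problem of order two in which exactly the even iterates are stabilizing. Hence $X_0>0$ cannot be weakened to $X_0\geq0$ in Corollary~\ref{lq}, even if $(A,X_0)$ is observable, and the exceptional set in Theorem~\ref{generic} can be nonempty. For such initial matrices, asking whether all iterates are stabilizing is a positivity question for a linear recurrence sequence, of the kind studied in \cite{ow}.
\end{example}

\section{Concluding remarks}\label{sec5}

The two assumptions \eqref{ma}, which give the maximal solution in \cite{fc}, also make the FPI a stabilization procedure. For the CDARE and the DARE alike, almost every Hermitian initial matrix leads to stabilizing gains. Every initial matrix strictly above an element of $\cR_\leq\cap\bP$ does so within an explicit number of steps, which does not depend on how close the problem is to being critical. For such an initial matrix, whether \emph{all} iterates are stabilizing is decided by the finitely many indices $k<k_0$.

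The linear dependence of $k_0$ on $\mu$ is optimal, but we have not determined the optimal dependence on the order. For $\nu=1$ and large $\mu$, the worst-case horizon lies between constant multiples of $n\mu$ and $n^{3/2}\mu$. The power $3/2$ enters only through \eqref{corner}, so replacing $d^3$ by a constant multiple of $d^2$ there would close the gap. We have not shown that the factor $\nu$, the term $100\nu d^2$, or the factor $d^2$ in \eqref{margin} is optimal.

\end{document}
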